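\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Res}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bd}{\mathbf d}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}
\DeclareMathOperator{\reg}{Reg}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title[The price of stopping on noisy gradients]{The Price of Stopping on Noisy Gradients\\ in Stochastic Non-Convex Learning}
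\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motivated by online prox-grad methods that iterate until a noisy residual is small, we determine what it costs to let stochastic gradients decide when to stop. For the time-smoothed method of Hallak, Mertikopoulos and Cevher, with horizon $T$, window $w$ and noise with $p\in[2,3]$ moments, the worst-case local regret is $\Theta(Tw^{6/p-4})$. Under finite variance it is therefore $\Theta(T/w)$, and the announced rate $O(T/w^2)$ needs three moments. We then allow an arbitrary deterministic stopping rule. For an $L$-smooth function bounded by $M$, with gradient variance $s^2$, constant-step stochastic gradient descent with the best such rule and step-size needs $\Theta\big(N+N\log N/\log(1+\eps^2/s^2)\big)$ iterations to stop at gradient norm $\eps$, where $N=LM/\eps^2$. At a fixed noise level this is $\Theta(\eps^{-4}\log(1/\eps))$. Thus the classical $\eps^{-4}$ guarantee for a random stopping time cannot be derandomized.
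\end{abstract}

\maketitle

\section{Introduction}

With exact gradients, a first-order method knows when it is done: it checks a residual and stops once that residual is small. It is natural to keep this test when gradients are stochastic. \citet{HMC20} do so in their time-smoothed prox-grad method for online non-convex learning, and they state that a variance bound then suffices for optimal local regret.

A stopping test, however, selects the noise. Among many gradient estimates, a few look small only because their errors are large, and the test accepts those. This raises two questions. How much does this selection cost the time-smoothed method? And how well can any test do, if it may use every gradient observed so far? We answer both up to constant factors.

\para{Related work}
Local regret is due to \citet{HSZ17}. They proved that its optimal order is $T/w^2$, and obtained $O(T/w)$ for unconstrained problems with one stochastic step per round. \citet{HMC20} extended the framework to composite losses and introduced the stochastic inner loop studied here. Lower bounds under a limited number of oracle calls per round appear in \citet{GZL23,GZL24}. \citet{H26} shows that the sliding-window measure does not control dynamic regret.

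Offline, \citet{GL13} avoid selection by stopping stochastic gradient descent (SGD) at an independent random time, which gives gradient norm $\eps$ in $O(\eps^{-4})$ iterations. This order is optimal for SGD \citep{DS20} and for all stochastic first-order methods \citep{ACDFSW19}. \citet{DS20} also show that returning a fixed function of the iterates, such as their average, admits no dimension-free guarantee. That result leaves room for a rule that inspects the gradient estimate at a point before returning it.

Several works give guarantees at data-dependent stopping times, including \citet{P22} and \citet{ALBJ26}. Two recent preprints control selection with decreasing thresholds \citep{SP26} and with validation samples \citep{SPECTRA}. These are upper bounds. We know of no earlier lower bound above $\eps^{-4}$ that holds for all deterministic stopping rules.

\para{Our contributions}
\begin{itemize}
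\item We show that the stochastic method of \citet{HMC20} has worst-case local regret $\Theta(Tw^{6/p-4})$ when the noise has $p\in[2,3]$ moments. For $p=2$ this exceeds the bound of their Theorem~4.2 by a factor of order $w$, already for linear losses on a rectangle. The upper bound restores their rate at $p=3$.
\item Our main result is a lower bound for \emph{every} deterministic stopping rule applied to constant-step SGD. The rule may have unlimited memory and may know all problem parameters. When the noise is at least as large as the target accuracy, the bound exceeds the complexity of randomized stopping by a logarithmic factor.
\item We give a rule that matches this lower bound at every noise level.
\end{itemize}

\section{Problem setup}

\subsection{The online problem and standing assumptions}
In round $t\in[T]$ the learner plays $\bx_t\in\R^d$ and faces the loss $f_t+g$. The function $g\geq0$ is proper, convex and lower semicontinuous, and $\bx_1$ minimizes it. On $\dom g$, each $f_t$ has an $L$-Lipschitz gradient and satisfies $|f_t|\le M$ and $\|\nabla f_t\|\le H$. The losses are fixed in advance. Throughout, $c,C>0$ denote absolute constants.

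\subsection{Local regret}
Fix a step-size $\eta\in(0,1/L]$ and a window $w\le T$, and put $f_t=0$ for $t\le0$. The prox residual and the window average are
\[
\Res(\bx;\bd)=\frac{\bx-\prox_{\eta g}(\bx-\eta\bd)}{\eta},
\qquad
S_t=\frac1w\sum_{i=t-w+1}^tf_i .
\]
The local regret is $\reg_w(T)=\sum_{t=1}^T\|\Res(\bx_t;\nabla S_t(\bx_t))\|^2$.

\subsection{Oracles and stopping rules}
A \emph{stochastic first-order oracle} maps a point, a function and a random seed to an unbiased estimate of the gradient. Every call uses a fresh independent seed, so the oracle has no memory.

To study stopping by itself, we take a single loss and $g\equiv0$. An \emph{instance} is an $L$-smooth function $f\colon\R^d\to[-M,M]$ together with an oracle of variance at most $s^2$, where $s>0$. The inner loop is then
\begin{equation}\label{eq:sgd}
\by_1=\mathbf 0,\qquad \by_{k+1}=\by_k-\eta G_k,
\end{equation}
where $G_k$ is the oracle's answer at $\by_k$.

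\begin{definition}[Deterministic stopping rule]
A deterministic stopping rule is a sequence of Borel sets $\mathcal R_k\subseteq(\R^d)^k$. It stops at $\tau=\min\{k:(G_1,\dots,G_k)\in\mathcal R_k\}$ and returns $\by_\tau$. The sets may depend on all parameters, including $\eta$, $L$, $M$ and $s$.
\end{definition}

Fixed or decreasing thresholds, patience counters, moving averages and confidence sequences computed from the observed gradients all give rules of this kind.

\section{The residual test in the time-smoothed method}\label{sec:online}

Algorithm~\ref{alg:ts} restates Algorithm~2 of \citet{HMC20}. Their update subtracts an estimate of $\nabla f_{t-w}(\bx_t)$ without calling the oracle for it, so we take it to be the stored estimate.

\begin{algorithm}[htbp]
\caption{Time-smoothed stochastic prox-grad \citep{HMC20}}\label{alg:ts}
\textbf{Input.} $\bx_1$, $\eta$, $w$, and $\delta>0$.\\
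\textbf{State.} A point $\by$, initially $\bx_1$, and one gradient estimate at $\by$ for each loss in the window (zero for indices $i\le0$). Their average is $G$.\\
\textbf{Round $t$.}
\begin{enumerate}
\item Play $\bx_t=\by$. Call the oracle for $f_t$ at $\by$ and discard the estimate for $f_{t-w}$.
\item While $\|\Res(\by;G)\|>\delta/w$: set $\by\leftarrow\prox_{\eta g}(\by-\eta G)$ and redraw all estimates.
\end{enumerate}
\end{algorithm}

We assume that the error $\xi$ of each call satisfies
\begin{equation}\label{eq:moment}
\E\|\xi\|^p\le(\sigma/w)^p .
\end{equation}
The case $p=2$ is the assumption of \citet{HMC20}. Write
\[
A=\frac{M}{\eta\delta^2},\qquad \lambda=\sigma A^{1/p}\,w^{3/p-2}.
\]

\begin{theorem}[Local regret: upper bound]\label{thm:regup}
Let $p\in[2,3]$, $A\geq1$ and $w\delta^2\geq64\sigma^2$. Under \eqref{eq:moment}, Algorithm~\ref{alg:ts} takes at most $28ATw$ prox-grad steps in expectation, and
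\[
\E\reg_w(T)\le CT\Big(\frac{\delta^2+H^2}{w^2}+\lambda^2\Big).
\]
\end{theorem}

\begin{theorem}[Local regret: lower bound]\label{thm:reglow}
Fix $p\in[2,3)$ and positive $M,H,\sigma,\eta,\delta$. For all sufficiently large $w$ and all $T\geq3w$, there are linear losses on a rectangle in $\R^2$ and an oracle satisfying \eqref{eq:moment} for which Algorithm~\ref{alg:ts} has
\[
\E\reg_w(T)\geq cT\lambda^2 .
\]
\end{theorem}

For $p=3$, the matching lower bound is the $\Omega(T/w^2)$ bound of \citet{HSZ17}. With the other parameters fixed, the worst-case regret is thus $\Theta(Tw^{6/p-4})$ throughout $[2,3]$.

For $p=2$, Theorem~\ref{thm:reglow} contradicts Theorem~4.2 of \citet{HMC20}, which gives $O(T/w^2)$ for Lipschitz losses. Their proof applies the oracle's variance bound to the estimate held when the loop exits, but the test has selected that estimate. In our example, one rare error both ends the loop and points into a constraint, where the residual cannot detect it. It then hides a change in the losses for $\Omega(w)$ rounds.

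\begin{remark}
We do not use the horizon-free step bound in Theorem~4.3 of \citet{HMC20}. With an exact oracle, the losses of Theorem~\ref{thm:reglow} already cause $\Omega(ATw)$ steps.
\end{remark}

\section{Arbitrary deterministic stopping rules}\label{sec:rules}

We now replace the residual test by any deterministic rule. For a target gradient norm $\eps>0$, let
\[
N=\frac{LM}{\eps^2},\qquad J=1+\frac{\log N}{\log(1+\eps^2/s^2)} .
\]

\subsection{The lower bound}

\begin{theorem}[Iteration lower bound]\label{thm:low}
Let $N\geq2$, let $n\le NJ/1024$ be a positive integer, and let $d\geq Cn^3$. For every $\eta\in(0,1/L]$ and every deterministic stopping rule on $\R^d$, there is an instance on which
\[
\Prob\big(\tau\le n\ \text{and}\ \|\nabla f(\by_\tau)\|<\eps\big)\le3000\,N^{-2/3}.
\]
\end{theorem}

The hard instance leads the iterate down a gentle slope. Because the rule is deterministic, we can locate the first place where it can be induced to stop, and steepen the slope just before that place. The oracle tries to conceal the change. If it fails, a rare jump carries the iterate to a new slope and the attempt is repeated. The range of $f$ pays for polynomially many attempts in $N$, and this is the source of the logarithm.

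The main difficulty is that the rule might stop \emph{because} the concealment failed, while the gradient is still small. We prove a dichotomy: either the oracle can avoid every such stop at little cost, or these stops are frequent enough to be the target of the attack.

\subsection{A matching method}
Set
\[
\gamma=\frac{\eps}{10},\quad b=\Big\lceil\frac{8s^2}{\gamma^2}\Big\rceil,\quad q=\frac{s^2}{b\gamma^2},\quad m=\Big\lceil\frac{\log N}{\log(1/(4q))}\Big\rceil,\quad j=6mb .
\]
Algorithm~\ref{alg:rule} combines a displacement test with the majority vote behind the median-of-means estimator \citep{NY83}.

\begin{algorithm}[htbp]
\caption{SGD with a majority test}\label{alg:rule}
Run \eqref{eq:sgd} with $\eta=1/(4Lj)$, in epochs of $6m$ groups of $b$ iterations.\\
Stop at the last query of an epoch if both of the following hold:
\begin{enumerate}
\item every point queried in the epoch is within $\gamma/L$ of the first one;
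\item in at least $3m$ groups, the average of the $G_k$ has norm at most $4\gamma$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Iteration upper bound]\label{thm:up}
If $N\geq10^7$, then on every instance Algorithm~\ref{alg:rule} satisfies $\E\|\nabla f(\by_\tau)\|^2\le\eps^2$ and $\E\tau\le CNJ$.
\end{theorem}

\subsection{Implications for offline stochastic optimization}
Call $Q$ \emph{achievable} if, in every dimension, some $\eta\le1/L$ and some deterministic stopping rule give $\E\tau\le Q$ and $\E\|\nabla f(\by_\tau)\|^2\le\eps^2$ on all instances.

\begin{corollary}[Complexity of deterministic stopping]\label{cor:main}
For $N\geq10^7$, the infimum of the achievable values is $\Theta(NJ)$. In particular, for $s\geq\eps$ it is
\[
\Theta\Big(\frac{LMs^2}{\eps^4}\log\frac{LM}{\eps^2}\Big).
\]
\end{corollary}

An independent random stopping time needs only $O(N(1+s^2/\eps^2))$ iterations \citep{GL13}. For $s\geq\eps$, randomization therefore saves a factor of order $\log N$.

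The corollary also says how accurate the gradients must be for the loop to keep its noiseless length $O(N)$. With random stopping, $s^2=O(\eps^2)$ is enough. With a deterministic test, one needs $\eps^2/s^2\geq N^{\Omega(1)}$, a polynomial reduction in variance. At the scale $\eps\asymp1/w$ of \citet{HMC20}, a gradient estimate of variance $\Theta(w^{-2})$, which is the bound their analysis uses, requires $\Theta(w^2\log w)$ iterations. Variance $\Theta(w^{-3})$, which their $w$ independent calls supply, allows $\Theta(w^2)$.

\section{Conclusions and future work}

We have found the exact order of the local regret of the stochastic time-smoothed method, and of the iteration complexity of deterministically stopped SGD. Theorem~\ref{thm:low} concerns rules that watch a constant-step run and return its current point. It does not cover methods that pause to validate a candidate or that return an earlier iterate. We leave open whether the logarithm persists in fixed dimension, and whether it persists for every prescribed step-size schedule.

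\appendix

\section{Fundamental properties}

\begin{lemma}[Inexact prox-grad steps]\label{lem:prox}
The map $\bd\mapsto\Res(\by;\bd)$ is $1$-Lipschitz. If $S$ is $L$-smooth on $\dom g$, $\by\in\dom g$, $\eta\le1/L$ and $\by^+=\prox_{\eta g}(\by-\eta G)$, then
\[
(S+g)(\by^+)\le(S+g)(\by)-\tfrac\eta4\|\Res(\by;G)\|^2+\eta\|G-\nabla S(\by)\|^2 .
\]
\end{lemma}

\begin{proof}
The first claim is nonexpansiveness of the prox. Let $P=\Res(\by;G)$. Since $P-G\in\partial g(\by^+)$, we have $g(\by^+)\le g(\by)-\eta\|P\|^2+\eta\langle G,P\rangle$. Smoothness gives $S(\by^+)\le S(\by)-\eta\langle\nabla S(\by),P\rangle+\frac\eta2\|P\|^2$. Add the two and use $\langle\xi,P\rangle\le\|\xi\|^2+\|P\|^2/4$.
\end{proof}

The next lemma is a bounded version of the smooth interpolation theorem \citep{LG09,THG17}. Its proof follows the convex-envelope method of \citet{ALM18}.

\begin{lemma}[Bounded interpolation]\label{lem:interp}
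Let $(\by_i,v_i,\bd_i)$ be finitely many triples with $|v_i|+\|\bd_i\|^2/(2\kappa)\le B$. Suppose that, for all $i,l$,
\begin{equation}\label{eq:interp}
\big|v_i-v_l-\tfrac12\langle\bd_i+\bd_l,\by_i-\by_l\rangle\big|+\frac{\|\bd_i-\bd_l\|^2}{4\kappa}\le\frac\kappa4\|\by_i-\by_l\|^2 .
\end{equation}
Then some $\kappa$-smooth $f\colon\R^d\to[-B,B]$ has $f(\by_i)=v_i$ and $\nabla f(\by_i)=\bd_i$ for all $i$.
\end{lemma}

\begin{proof}
Let $Q_i^\pm(\by)=v_i+\langle\bd_i,\by-\by_i\rangle\pm\frac\kappa2\|\by-\by_i\|^2$. Minimizing the quadratic $Q_i^+-Q_l^-$ shows that it is nonnegative, by \eqref{eq:interp}. Also $Q_i^+\geq-B$ and $Q_i^-\le B$. Hence
\[
F^-:=\max\{-B,\max_iQ_i^-\}\le F^+:=\min\{B,\min_iQ_i^+\}.
\]
The function $U=F^++\frac\kappa2\|\cdot\|^2$ is a minimum of quadratics with Hessian at most $2\kappa I$, so
\[
U(\by+\bh)+U(\by-\bh)-2U(\by)\le2\kappa\|\bh\|^2 .
\]
Its convex envelope $\bar U$ lies above the convex function $F^-+\frac\kappa2\|\cdot\|^2$. It satisfies the same inequality, as one sees by translating convex combinations by $\pm\bh$.

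Therefore $f=\bar U-\frac\kappa2\|\cdot\|^2$ is continuous, lies between $F^-$ and $F^+$, and has second differences of absolute value at most $\kappa\|\bh\|^2$. Its mollifications have Hessians of norm at most $\kappa$, so $f$ is $\kappa$-smooth. Finally, $Q_i^-\le f\le Q_i^+$ fixes its value and gradient at $\by_i$.
\end{proof}

\section{Proofs of Section~\ref{sec:online}}

In this appendix $\eps=\delta/w$ and $s^2=\sigma^2/w^3$. An \emph{arrival call} is a call in step~1 of Algorithm~\ref{alg:ts}. A \emph{batch} is the set of calls that follows one prox-grad step.

\begin{proof}[Proof of Theorem~\ref{thm:regup}]
Let $\nu$ be the total number of steps. Suppose batch $k$ is drawn in round $r$ and has errors $\xi_i$. Let $\zeta_t$ be the error of the arrival call in round $t$, or zero if there is no such call. Define
\[
Z_k=\max_{r-w<l\le r}\Big\|\frac1w\sum_{i=l}^r\xi_i\Big\|,\qquad
Y_t=\max_{t-w<l\le t}\Big\|\frac1w\sum_{i=l}^t\zeta_i\Big\|,\qquad Z_0=0 .
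\]
Write $\E_k$ for expectation given the past just before batch $k$. Doob's inequality gives $\E_kZ_k^2\le4s^2$. It also gives $\E Y_t^2\le16s^2$, because a suffix sum is the difference of two prefix sums.

At any test in round $t$, the stored estimates consist of a suffix of the latest batch $k$ and the later arrival calls in the window. So $\|G-\nabla S_t(\by)\|\le Z_k+Y_t$. The term $Y_t$ is absent if the batch was drawn in round $t$. The term $Z_k$ is absent if it was drawn in round $t-w$ or earlier.

\emph{Number of steps.}
Follow the value of $S_t+g$ at the current point. It starts at $\min g$, never falls below $\min g-M$, and rises by at most $2M/w$ when the round changes. So the net decrease over any initial sequence of steps is at most $3MT/w$.

Step $k$ uses an estimate whose squared error is at most $2Z_{k-1}^2$, plus $2Y_t^2$ if it is the first step of round $t$. The event $\{\nu\geq k\}$ is determined before batch $k$. Lemma~\ref{lem:prox} therefore gives, for every $n$,
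\[
\frac{\eps^2}{4}\E[\nu\wedge n]\le\frac{3MT}{\eta w}+8s^2\,\E[\nu\wedge n]+32Ts^2 .
\]
Since $s^2\le\eps^2/64$, we obtain $\E\nu\le24ATw+4T\le28ATw$. In particular, all loops end almost surely.

\emph{Excess error of one batch.}
Put $X_i=\xi_i/w$. Then $\sum_i\E_k\|X_i\|^p\le\lambda^p/(Aw^2)$. Write $X_i=X_i'+X_i''$, where the two terms are the centered versions of $X_i\mathbf 1_{\{\|X_i\|\le\lambda\}}$ and $X_i\mathbf 1_{\{\|X_i\|>\lambda\}}$. Let $Z'$ and $Z''$ be the corresponding maximal suffix norms. Doob's inequalities and an expansion of the fourth moment give
\[
\E_k(Z'')^2\le\frac{4\lambda^2}{Aw^2},\qquad
\E_k(Z')^4\le C\Big(s^4+\frac{\lambda^4}{Aw^2}\Big).
\]
Since $p\le3$ and $A\geq1$, we have $\lambda^4\geq\sigma^4Aw^{-4}$, that is, $s^4\le\lambda^4/(Aw^2)$. From $Z_k^2\le2\lambda^2+2(Z')^4/\lambda^2+2(Z'')^2$ we conclude that
\begin{equation}\label{eq:excess}
\E_k(Z_k^2-2\lambda^2)_+\le\frac{C\lambda^2}{Aw^2}.
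\end{equation}

\emph{Regret.}
Let $k(t)$ be the latest batch drawn in rounds $t-w,\dots,t-1$, or $0$ if there is none. The exit test of round $t-1$ and Lemma~\ref{lem:prox} give
\[
\|\Res(\bx_t;\nabla S_t(\bx_t))\|\le\eps+Z_{k(t)}+Y_{t-1}+2H/w .
\]
This also holds for $t=1$, because $\Res(\bx_1;\mathbf 0)=\mathbf 0$. Each batch equals $k(t)$ for at most $w$ rounds. By \eqref{eq:excess},
\[
\E\sum_tZ_{k(t)}^2\le2T\lambda^2+w\cdot\E\nu\cdot\frac{C\lambda^2}{Aw^2}=O(T\lambda^2).
\]
Squaring the residual bound, summing over $t$ and using $s\le\lambda$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reglow}]
Put
\[
\mu=\frac\lambda4,\qquad D=\frac{M}{4\eps},\qquad m=\Big\lceil\frac{Aw^2}{8}\Big\rceil-1,\qquad q=\frac1{2w(m+1)} .
\]
Because $2\le p<3$, all large $w$ satisfy $w\geq40$, $m\geq4$ and $32\eps\le\mu\le\min\{M/2,H/2,1/\eta\}$.

Let $g$ be the indicator of $[0,D]\times[0,1]$, with coordinates $(x,z)$. The losses cycle through three phases of $w$ rounds each:
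\[
f^{\rm I}=2\eps x+2\eps z,\qquad f^{\rm II}=-2\eps x+2\eps z,\qquad f^{\rm III}=-2\eps x-\mu z .
\]
They satisfy the standing assumptions. The oracle is exact except on $f^{\rm II}$. There its error is $\pm w(\eps,\mu)$ with probability $q/2$ each, and zero otherwise. Since $q\le4/(Aw^3)$, the $p$-th moment of the error is at most $q(2w\mu)^p\le(\sigma/w)^p$.

Consider any cycle. At the end of phase~I, all stored estimates equal $(2\eps,2\eps)$, and the exit test forces $x,z\le\eta\eps$.

Next consider the \emph{clean run} of phase~II, in which all calls happen to be exact. In its $k$-th round the window gradient is $(2\eps(1-2k/w),2\eps)$. For $k\le w/2$ the residual is no larger than at the end of phase~I, so no step is taken. Every later step lands on $z=0$ and increases $x$ by at most $2\eta\eps$. The last exit test of the phase forces $x\geq D-\eta\eps$. The clean run thus has at least $\lceil D/(2\eta\eps)\rceil-1=m$ batches, all at $z=0$ and in rounds $k>w/2$.

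For $1\le l\le m$ and $w/4<i\le w/2$, define an event $E_{l,i}$ by two requirements:
\begin{itemize}
\item in the $l$-th batch of phase~II, the call for the $i$-th loss of the phase has error $+w(\eps,\mu)$;
\item all other calls in the first $l$ batches of the phase, and all its arrival calls, are exact.
\end{itemize}
These events are disjoint. Given the past, each has probability at least $\frac q2(1-q)^{w(m+1)}\geq q/4$. Their union has probability at least $m(w/5)(q/4)\geq1/50$.

On $E_{l,i}$, the corrupted estimate remains in the window through round $\lfloor w/4\rfloor$ of phase~III. From batch $l$ until then, the true window gradient lies in $[-2\eps,0]\times[-\mu,\infty)$. Hence $G\in[-\eps,\eps]\times[0,\infty)$. At $z=0$ this passes the test, so the point does not move.

However, in rounds $k\in[w/8,w/4]$ of phase~III, the true $z$-derivative is at most $2\eps-\mu/8\le-\mu/16$. Each of these rounds costs at least $(\mu/16)^2$, and there are at least $w/10$ of them. Summing over the at least $T/(6w)$ complete cycles proves the theorem.
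\end{proof}

\section{Proofs of Section~\ref{sec:rules}}

\subsection{Proof of Theorem~\ref{thm:low}}
Two ingredients are familiar. Skewed two-point laws are the usual obstruction to mean estimation under finite variance \citep{DLLO16}. Prescribing a trajectory in fresh directions and then interpolating is the approach of \citet{DS20}. Here we prescribe a tree of trajectories adapted to the rule.

\para{Step 0: normalization and two easy cases}
Replace $f(\by)$ by $f(\eta\eps\by)/(\eta\eps^2)$ and $G_k$ by $G_k/\eps$. The step-size and the target accuracy become $1$. The smoothness constant, the bound on $|f|$ and the variance become
\[
\kappa=\eta L\le1,\qquad B=N/\kappa,\qquad \beta=s^2/\eps^2 .
\]
We describe the oracle through the \emph{moves} $-G_k$.

If $n\le B/4$, Lemma~\ref{lem:interp} gives an admissible function of one variable with derivative $-1$ at $0,1,\dots,n$. With the exact oracle, the first $n$ iterates all have gradient norm $1$.

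If $\kappa\beta\geq2\pi$, take $f(y)=-\sin(\kappa y)/\kappa$. On the lattice $(2\pi/\kappa)\mathbb Z$, let the move be $2\pi/\kappa$ with probability $\kappa/(2\pi)$, and $0$ otherwise. Its mean is $1$ and its variance is at most $\beta$. Again every iterate has gradient norm $1$.

From now on, assume that $a:=\sqrt{B/(4n)}<1$ and $\kappa\beta<2\pi$. Set
\[
j=\Big\lceil\frac3{\kappa a}\Big\rceil,\qquad R=\frac{15}\kappa,\qquad q=\frac\beta{R^2}<1,\qquad \rho=\frac1{1+4/\beta},\qquad\theta=\frac{\rho^{2j}}8 .
\]
We have $3\le j\le4/(\kappa a^2)=16n/N\le J/64$. Thus $J\geq2$ and $j\le(J-1)/32$, which means $(1+1/\beta)^j\le N^{1/32}$. Bernoulli's inequality gives
\begin{equation}\label{eq:est}
j/\beta\le N^{1/32},\qquad 1/\theta\le8N^{1/4}.
\end{equation}

\para{Step 1: lanes, ramps and detours}
A \emph{lane} is a ray with unit direction $\bu$ and coordinate $x\geq0$. The iterate enters it at $x=0$, after one specified history on which the rule has not stopped. Fix a lane and its history. A sequence of moves $z_0\bu,\dots,z_i\bu$ \emph{fires at} $x=z_0+\dots+z_{i-1}$ if the rule stops on observing its last move. In that case the rule returns the point with coordinate $x$.

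The \emph{spine} is the sequence of moves $a,a,\dots$. For $r\geq0$, \emph{block} $r$ consists of the indices $rj\le i<(r+1)j$. For $r\geq-1$, the \emph{ramp} $\alpha_r$ equals $a$ for $x\le rja$, equals $1$ for $x\geq(r+1)ja$, and is affine in between. It is nondecreasing and $(\kappa/3)$-Lipschitz.

Call $i$ an \emph{inner index} of block $r$ if $rj<i<(r+1)j$. For such $i$ and any $b>0$, let $\mu_{i,b}$ be the law of the move that equals
\[
a\quad\text{with probability}\quad\chi_i(b)=\frac{b}{b+\alpha_r(ia)-a},
\qquad\text{and}\quad\alpha_r(ia)+b\quad\text{otherwise}.
\]
Its mean is $\alpha_r(ia)$ and its variance is $b(\alpha_r(ia)-a)\le b$. Moreover,
\begin{equation}\label{eq:chi}
\chi_i(b)\geq\chi_i(2b)^2,\qquad \lim_{b\to0}\chi_i(b)=0,\qquad \chi_i(b)\geq\rho\ \text{ for }b\geq\beta/4 .
\end{equation}

The \emph{detour} $(i,b)$ follows the spine to $ia$, makes the move $\alpha_r(ia)+b$, and then iterates $x\mapsto x+\alpha_r(x)$. It is \emph{unsafe} if it fires at a point $x<(r+1)ja$, and \emph{safe} otherwise.

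For each inner index $i$, in increasing order, choose $\bar b_i\in[\beta/4,\beta/2]$. The numbers $2^{-l}\bar b_i$, $l=0,1,\dots$, are the \emph{grid values} of $i$. We require that their detours, after leaving the spine, avoid the set $a\mathbb Z+\mathbb Z$ and all grid detours of smaller index. Each point of a detour after it leaves the spine is a strictly increasing function of $b$. So the requirement excludes only countably many choices of $\bar b_i$.

\para{Step 2: the dichotomy}
Call block $r$ \emph{exposed} if at least one of the following holds:
\begin{enumerate}
\item[(a)] the spine fires at $ia$ for some $i$ in the block;
\item[(b)] some set $I$ of inner indices of the block has unsafe grid values $(b_i')_{i\in I}$ with $\prod_{i\in I}\chi_i(b_i')\le1/2$.
\end{enumerate}

\begin{lemma}[Safe concealment]\label{lem:dich}
If a block is not exposed, then its inner indices have safe grid values $b_i$ with $\prod_i\chi_i(b_i)\geq\rho^j/4$.
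\end{lemma}

\begin{proof}
Every sufficiently small grid value of $i$ is safe, since otherwise (b) would hold with $I=\{i\}$. Let $b_i$ be the largest safe grid value, and let $I=\{i:b_i<\bar b_i\}$. For $i\in I$, the grid value $2b_i$ is unsafe, so $\prod_{i\in I}\chi_i(2b_i)>1/2$. By \eqref{eq:chi}, $\prod_{i\in I}\chi_i(b_i)\geq1/4$, and each remaining factor is at least $\rho$.
\end{proof}

Now let $r$ be the first exposed block, if there is one. It defines a random walk from the spine point $rja$, which we call the \emph{script}. In case (a), the script follows the spine. Otherwise it uses $\mu_{i,b_i'}$ at the spine points with $i\in I$, moves by $a$ at the other spine points, and follows any detour that it enters. It ends when it fires or when it reaches $(r+1)ja$ along the spine.

The script fires with probability at least $1/2$. Each of its moves has length at least $a$ and starts at a point $x<(r+1)ja$. Hence it has at most $j$ moves, and each has mean in $[a,1)$ and variance at most $\beta/2$.

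\para{Step 3: the oracle on a lane}
If no block is exposed, give the lane the slope $\alpha\equiv a$ and let every move be $a$. Otherwise give it the slope $\alpha=\alpha_{r-1}$, which equals $1$ from $rja$ onward, and define the moves as follows.
\begin{enumerate}
\item \emph{Cruising.} In the blocks before $r-1$, move by $a$.
\item \emph{Concealing.} In block $r-1$, if $r\geq1$, move by $a$ at the first index. At the inner indices use the laws $\mu_{i,b_i}$ of Lemma~\ref{lem:dich}. If a detour is entered, follow it until $x\geq rja$, and then start waiting.
\item \emph{Imitating.} From the spine point $rja$, imitate the script. Suppose that its next move has mean $m$, and fix a parameter $b\in[\beta/4,\beta/2]$. With probability $b/(1+b)\geq\rho$, draw the scripted move. Otherwise make the \emph{escape move} $1+b(1-m)$ and start waiting. Also start waiting if the script ends without firing.
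\item \emph{Waiting.} With probability $1-q$, move by $\bu$. With probability $q/2$ each, \emph{jump} by $\bu\pm R\be$, where $\be$ is a unit vector reserved for the current history. The landing point is the origin of a new lane, which is designed in the same way for its own history.
\end{enumerate}
An imitating move has mean $1$. If the scripted move has variance $v$, then the imitating move has variance $\frac{b}{1+b}v+b(1-m)^2\le\beta$. A waiting move has variance $qR^2=\beta$. So in every mode, the move from $x$ has mean $\alpha(x)\bu$ and variance at most $\beta$.

The script has finitely many states. We choose their parameters $b$ one at a time, so that the points visited after an escape avoid $a\mathbb Z+\mathbb Z$, all grid detours, and the points visited after the escapes already chosen. Since $m<1$, only countably many values are excluded. Together with Step~1, this ensures that \emph{different histories in a lane end at different points}.

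The spine does not fire before block $r$, and the detours used in block $r-1$ are safe. Therefore
\begin{equation}\label{eq:steep}
\text{the rule can stop only at points where }\alpha=1 .
\end{equation}

A \emph{trial} begins when the iterate reaches the spine point $\max\{r-1,0\}ja$, and lasts until it jumps or the rule stops. With probability at least $(\rho^j/4)(\rho^j/2)=\theta$, the iterate stays on the spine while concealing and then follows a firing script. Thus each trial is the last one with conditional probability at least $\theta$. After $2j$ moves, a trial that has not ended is in the waiting mode. Its conditional expected length is therefore at most $2j+1/q$.

\para{Step 4: assembling the function}
A \emph{node} is a history of fewer than $n$ moves on which the rule has not stopped. Each node has at most three children, so we may label nodes by ternary words of length less than $n$.

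Before designing any lane, assign two unit vectors $\bu_h,\be_h$ to each such word $h$, so that all pairwise inner products are at most $1/(8n)$ in absolute value. There are fewer than $3^n$ vectors. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability when $d\geq Cn^3$. A lane whose first node is $h$ has direction $\bu_h$, and a jump from $h$ uses $\be_h$.

The first lane starts at the origin, with initial height $0$. In a lane with initial height $v_0$, assign to coordinate $x$ the height $v_0-\int_0^x\alpha$ and the gradient $-\alpha(x)\bu$. A lane entered by a jump from coordinate $x$ has as its initial height the height of coordinate $x+1$ in the old lane. Heights decrease along every history.

We check \eqref{eq:interp} for two nodes at distance $\Delta$. If they are in the same lane, the Lipschitz bound on $\alpha$ shows that the left side is at most $(\kappa/6+\kappa/36)\Delta^2\le\kappa\Delta^2/4$.

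Otherwise, their lanes are connected by $k$ jumps, where $1\le k\le2n-2$. The difference of their positions is a sum of $k+1$ segments along distinct lanes, of lengths $\ell_0,\dots,\ell_k$, and $k$ vectors $\pm R\be_h$. The latter belong to distinct words, except that two opposite jumps from one node contribute $\pm2R\be_h$. At most $4n$ unit vectors are involved, so their Gram matrix is at least $I/2$. Hence
\[
\sum_i\ell_i^2+kR^2\le2\Delta^2 .
\]
The two heights differ by at most
\[
\sum_i\ell_i\le\Big(2k\sum_i\ell_i^2\Big)^{1/2}\le\frac{\sqrt2\,\Delta^2}{R}.
\]
Both gradients have norm at most $1$, and $\Delta\geq R/\sqrt2$. So the left side of \eqref{eq:interp} is at most
\[
\frac{\sqrt2\,\Delta^2}R+\Delta+\frac1\kappa\le\Big(\frac{2\sqrt2}R+\frac2{\kappa R^2}\Big)\Delta^2\le\frac\kappa4\Delta^2 .
\]

Keep the nodes of height at least $-B/2$. Since $1/(2\kappa)\le B/2$, Lemma~\ref{lem:interp} gives a $\kappa$-smooth $f\colon\R^d\to[-B,B]$ with the assigned gradients at these nodes. They occupy distinct points. At each of them, let the oracle return minus the move prescribed in Step~3. Elsewhere, let it return $\nabla f$. This oracle is memoryless and unbiased, and has variance at most $\beta$.

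\para{Step 5: the probability bound}
The iterates $\by_1,\dots,\by_n$ follow the tree until the rule stops or the height falls below $-B/2$. By \eqref{eq:steep}, the event in the theorem requires such a fall.

Cruising moves lower the height by at most $na^2=B/4$ in total. A move in a trial lowers it by at most the distance traveled along the lane, and this distance has conditional mean at most $1$. The expected number of trials is at most $1/\theta$. So the expected total descent during trials is at most $(2j+1/q)/\theta$.

We now apply Markov's inequality, then the bounds $\kappa<2\pi/\beta$ and $1/\kappa\le j/3$, and finally \eqref{eq:est}. The probability of a fall is at most
\[
\frac{4(2j+1/q)}{\theta B}
=\frac4{\theta N}\Big(2\kappa j+\frac{225}{\kappa\beta}\Big)
\le\frac{4\cdot88}{\theta N}\cdot\frac j\beta
\le2816\,N^{-23/32}\le3000\,N^{-2/3}.
\]
This proves Theorem~\ref{thm:low}.\qed

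\subsection{Proof of Theorem~\ref{thm:up}}
We first check that $j\le CJ$. If $b\geq2$, then $b\le16s^2/\gamma^2$ and $m\le\lceil\log_2N\rceil$, while $J\geq(s^2/\eps^2)\log N$. If $b=1$, then $1/(4q)=\eps^2/(400s^2)\geq2$, so $\log(1/(4q))\geq c\log(1+\eps^2/s^2)$.

Call a group \emph{noisy} if the average of its errors has norm greater than $\gamma$. Given the past, this has probability at most $q$. Call an epoch \emph{corrupt} if at least $3m$ of its groups are noisy. Given the past, this has probability at most $2^{6m}q^{3m}\le N^{-3}$.

Under condition~1, the true gradients within an epoch differ by at most $2\gamma$. If the rule stops in an epoch that is not corrupt, some group passes condition~2 and is not noisy. Then $\|\nabla f(\by_\tau)\|\le4\gamma+\gamma+2\gamma=7\gamma$.

Next we bound the number $\nu$ of epochs. Condition on the past at the start of an epoch. Let $V$ be the sum of $\|\nabla f(\by_k)\|^2$ over the epoch. Let $W$ be the largest norm of a partial sum of its errors, and let $F$ be the decrease of $f$ over its $j$ steps.

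Suppose that $V\le j\gamma^2$, that $W\le3j\gamma$, and that the epoch is not corrupt. Then the displacement never exceeds $\eta(\sqrt{jV}+W)\le\gamma/L$, so condition~1 holds. Some true gradient in the epoch has norm at most $\gamma$, so all have norm at most $3\gamma$, and condition~2 holds as well.

Since $j\geq48s^2/\gamma^2$, Doob's inequality gives $\Prob(W>3j\gamma)\le1/432$. Smoothness gives $\E F\geq\frac\eta2\E V-\frac12L\eta^2js^2$. The conditional probability of continuing is therefore at most
\[
\frac{\E V}{j\gamma^2}+\frac1{432}+N^{-3}\le\frac{8L}{\gamma^2}\E F+\frac12 .
\]
Sum this over those of the first $l$ epochs that are reached. The decreases telescope to at most $2M$, so
\[
\E[\nu\wedge l]-1\le1600N+\tfrac12\E[\nu\wedge l].
\]
Thus $\E\nu\le2+3200N$, and $\E\tau=j\,\E\nu\le CNJ$.

Finally, smoothness and boundedness give $\|\nabla f\|^2\le4LM=4N\eps^2$ everywhere. The probability that some executed epoch is corrupt is at most $N^{-3}\E\nu$. Hence
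\[
\E\|\nabla f(\by_\tau)\|^2\le49\gamma^2+4\eps^2N^{-2}(2+3200N)\le\eps^2 .
\]
This proves Theorem~\ref{thm:up}.\qed

\subsection{Proof of Corollary~\ref{cor:main}}
The upper bound is Theorem~\ref{thm:up}. For the lower bound, apply Theorem~\ref{thm:low} with accuracy $2\eps$. Its parameters become $N'=N/4$ and $J'\geq J/8$, and we take $n=\lfloor N'J'/1024\rfloor$.

On the resulting instance, the probability of stopping by time $n$ with gradient norm below $2\eps$ is at most $1/4$. If $\E\|\nabla f(\by_\tau)\|^2\le\eps^2$, then the probability of stopping with gradient norm at least $2\eps$ is also at most $1/4$. Therefore $\Prob(\tau>n)\geq1/2$, and $\E\tau\geq cNJ$. The last statement follows because $\log(1+\eps^2/s^2)\asymp\eps^2/s^2$ for $s\geq\eps$.\qed

\end{document}
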